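# The parallel pebble game on trees: inapproximability with many processors, quasi-polynomial approximation with few

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree of $n$ unit-time tasks, each producing a file of unit size, has to be processed by $p$ processors that share a memory. Eyraud-Dubois, Marchal, Sinnen and Vivien proved that it is NP-complete to decide whether a makespan $C$ and a peak memory $M$ can be achieved together. We ask how closely an achievable pair $(C,M)$ can be approached.

When $p$ is part of the input and degrees are unrestricted, no polynomial-time algorithm comes within any two constant factors of $C$ and $M$, unless P = NP. This holds with unit weights, and even under the promise that a single schedule is optimal for both objectives. When $p$ is polylogarithmic in $n$, makespan $(2+\epsilon)C$ and memory $(1+\epsilon)M$ can be reached in quasi-polynomial time. If the degrees are polylogarithmic too, the makespan has a quasi-polynomial approximation scheme that never exceeds the memory limit.

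## 1 Introduction

Trees of tasks describe the evaluation of expressions and the multifrontal factorization of sparse matrices. Each task leaves a file in memory until its parent has used it. Advancing in several subtrees at once therefore saves time but keeps more files alive. When all tasks and files have unit weight, the makespan alone [12] and the peak memory alone [15, 18] can each be minimized in polynomial time.

Eyraud-Dubois, Marchal, Sinnen and Vivien [9] studied the two objectives together. They called the unit-weight case the *pebble game model* and proved it NP-complete. They also exhibited trees on which no schedule is close to both optima. Their heuristics for a given memory limit guarantee a makespan ratio of $p$, which is the ratio of a sequential execution.

Their impossibility results compare a schedule with a pair of values that no schedule attains. A user with a given machine needs a different comparison: if some schedule finishes by time $C$ within memory $M$, can we find one that is almost as good? We show that the answer depends on the number of processors. Our contributions, all in the pebble game model, are the following.

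- For all constants $\alpha$ and $\beta$, it is NP-hard to find a schedule of makespan $\alpha C$ and memory $\beta M$, even when $C$ and $M$ are the two separate optima and one schedule attains both (Theorem 1). Here $p$ is part of the input and degrees are unrestricted. The product of memory and makespan has no constant-factor approximation either, unless P = NP (Corollary 1).
- For trees of maximum degree $\Delta$, the makespan under an exact memory limit can be approximated within $1+\epsilon$ in time $n^{O(p\Delta\log^2 n/\epsilon^3)}$ (Theorem 2).
- For trees of any degree, a makespan within $2+\epsilon$ of the optimum needs only $O(p^2\log^2 n/\epsilon)$ more files than the best sequential traversal, and such a schedule can be found in polynomial time (Theorem 3). For polylogarithmic $p$, this gives ratios $2+\epsilon$ and $1+\epsilon$ in quasi-polynomial time (Corollary 2).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the hardness result, and Section 5 presents the algorithms.

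## 2 Background and Related Work

### 2.1 Memory-aware scheduling

Sethi and Ullman [18] solved the sequential problem for expression trees, and Liu [15] solved it for arbitrary file sizes. After [9], schedulers that respect a memory limit were developed for trees [2] and for general task graphs [14]. We know of no earlier constant-factor guarantee relative to the best schedule that fits in a given memory, and of no published result that excludes one for trees.

For multithreaded programs of sequential space $S$ and depth $h$, linear speedup is possible with space $O(pS)$ [5], or with space $S+O(ph)$ when tasks allocate constant space [4]. The additive term of Theorem 3 depends on neither $S$ nor $h$. In exchange, our algorithm needs to know the tree in advance.

### 2.2 Hardness of approximation

Earlier results concern general DAGs. One-shot pebbling has no constant-factor approximation under the Small Set Expansion conjecture [3], and multiprocessor red-blue pebbling is APX-hard [6].

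The closest result is due to Das and Sun [8]. They exclude constant ratios for scheduling weighted DAGs under a strict budget on one resource, and they relate that problem to shortest common supersequences. In their model only running jobs hold the resource, so list scheduling achieves a constant ratio once the budget is doubled. Theorem 1 survives any constant increase of the budget, on trees without weights.

Our reduction borrows several tools. Chains that work at widely different time scales appear in [8, 10, 16]. Supersequence instances with strings of length two go back to Timkovskii [19], and their product to Jiang and Li [13]. Greedy codes with short common subsequences are used in [17].

## 3 Model and objectives

### 3.1 Application model

The tree has $n$ tasks of unit duration. Each task has an output file of unit size and no execution file. The file is in memory from the start of the task to the end of its parent.

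Reversing time preserves both makespan and peak memory [9], and we use the reversed form throughout. The root is executed first. A task is *live* once its parent has been executed, until it is executed itself; initially only the root is live.

The *size* of a task is the number of tasks in its subtree. We write $h$ for the number of tasks on a longest root-to-leaf path, and $\Delta$ for the largest number of children.

### 3.2 Platform model and objectives

A *step* executes at most $p$ live tasks. Its memory is the number of live tasks plus the number of children of the executed tasks. The *makespan* of a schedule is its number of steps, and its *peak memory* is the largest memory of a step.

Every schedule has makespan at least $\max\{n/p,h\}$. Its peak memory is at least $M_{seq}$, the sequential optimum.

**Definition 1.** An algorithm is an *$(\alpha,\beta)$-approximation* if, given a tree and integers $p,C,M$, it returns a schedule of makespan at most $\alpha C$ and peak memory at most $\beta M$ whenever a schedule of makespan at most $C$ and peak memory at most $M$ exists.

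## 4 Complexity results with many processors

**Theorem 1.** *Fix $\alpha,\beta\ge1$ and $\delta>0$. Given a tree in the pebble game model, a number $p\le n^\delta$ of processors, and integers $C\le h$ and $M\le M_{seq}$, it is NP-hard to distinguish between the following cases.*

- *Yes: some schedule on $p$ processors has makespan $C$ and peak memory $M$.*
- *No: every schedule, on any number of processors, has makespan larger than $\alpha C$ or peak memory larger than $\beta M$.*

**Corollary 1.** *Unless P = NP, none of the following can be done in polynomial time in the pebble game model when $p$ is part of the input:*

1. *computing an $(\alpha,\beta)$-approximation, for any constants $\alpha,\beta$;*
2. *approximating the product of makespan and peak memory within a constant factor;*
3. *approximating the makespan under the memory limit $\beta M_{seq}$ within a constant factor, for any constant $\beta\ge 1$.*

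*Proof.* Item 1 is immediate. Every schedule has makespan at least $C$ and memory at least $M$. A product of at most $\gamma CM$ therefore puts both within a factor $\gamma$, which gives item 2. For item 3, compute $M_{seq}$ and answer No if it differs from $M$. Otherwise the memory limit is $\beta M$ and the theorem applies. ∎

The tree of the reduction is made of *layers*. A layer contains long paths, and places where further subtrees are attached. For a yes-instance, the paths can be run entirely while the attached subtrees are being processed, one subtree at a time. Nesting layers then costs memory but no time.

For a no-instance, a layer that uses moderate memory must either waste some time or keep two attached subtrees open together (Section 4.3). A schedule with constant slack can afford this in one layer. We nest layers at many scales so that it cannot afford it in all of them (Section 4.4).

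### 4.1 A gap problem on strings

A sequence *contains* a string if the string is a subsequence of it.

**Lemma 1.** *For every $G$ there is an integer $m$ such that the following problem is NP-hard for every integer $Y\ge1$. The input is an integer $L$ and a list of $N$ strings of length $m$ over an alphabet $\Sigma$. All symbols occur equally often in the list, $m$ divides $|\Sigma|$, and $Y\le L\le m|\Sigma|$. One must distinguish between these cases.*

- *Yes: some sequence of length $L$ contains every string, at positions that are at least $Y$ apart.*
- *No: no sequence of length at most $GL$ contains more than half of the strings.*

*Proof.* We use the gap hardness of vertex cover in cubic graphs [1, 7]. There is $\epsilon_0>0$ such that, given a cubic graph on a vertex set $V$ and an integer $\kappa\le|V|$, it is NP-hard to tell whether it has a cover of size $\kappa$ or none of size at most $\kappa+\epsilon_0|V|$. Put
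$$L_1=|V|+\kappa,\qquad L_2=L_1+\lfloor\epsilon_0|V|/4\rfloor .$$
We may assume $|V|$ large enough that $L_2\ge(1+\epsilon_0/10)L_1$.

**Order 1.** Each edge $\{v,w\}$ gives the strings $vw$ and $wv$. If $A$ is a cover of size $\kappa$, the sequence listing $A$, then $V\setminus A$, then $A$ again has length $L_1$ and contains all of them.

In the No case, take a sequence of length at most $L_2$. Let $f$ be the number of edges with a missing string. At most $f$ vertices are absent from the sequence, so at most $\kappa+\epsilon_0|V|/4+f$ vertices are repeated. The repeated vertices cover all but those $f$ edges. Hence $2f>3\epsilon_0|V|/4$, and the sequence misses a fraction at least $\delta_1=\epsilon_0/8$ of the $3|V|$ strings.

**Order $t$.** A random string of order $t$, over $V^t$, is built from a random string $vw$ of order 1 and independent random strings $x,y$ of order $t-1$. Prefix each symbol of $x$ by $v$, prefix each symbol of $y$ by $w$, and concatenate. The result has length $2^t$, and each of its symbols is uniform in $V^t$. In the Yes case, substitution gives a common supersequence of length $L_1^t$.

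In the No case, we claim that a sequence of length at most $L_2^t$ misses the random string with probability at least $\delta_t=\delta_1\delta_{t-1}^2$. For each $v$, flag every $L_2^{t-1}$-th symbol whose first coordinate is $v$. There are at most $L_2$ flags, so with probability at least $\delta_1$ no $v$-flag precedes a $w$-flag.

Now embed the string greedily. With probability at least $\delta_{t-1}$, the part $x$ does not fit in the first $L_2^{t-1}$ symbols beginning with $v$. The embedding then fails or passes a $v$-flag. Given $x$, with probability at least $\delta_{t-1}$ the part $y$ does not fit in the next $L_2^{t-1}$ symbols beginning with $w$. The embedding then fails or passes a later $w$-flag. If all three events occur, it fails. This proves the claim.

**The final list.** Choose $t$ with $(1+\epsilon_0/10)^t\ge8G$ and an even $r$ with $(1-\delta_t)^{r/2}\le1/4$. Put
$$m=r2^t,\qquad \Sigma=[Y]\times[r]\times V^t,\qquad L=YrL_1^t .$$
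A random string picks $y\in[Y]$ and concatenates $r$ independent strings of order $t$, the $i$-th one tagged with $(y,i)$. The list consists of all outcomes. It has polynomial size and satisfies the side conditions, since $|V|$ is even and $L_1\le2|V|$.

In the Yes case, concatenate $r$ supersequences for each $y$, and interleave the $Y$ results in round-robin order.

In the No case, take a sequence of length at most $GL\le YrL_2^t/8$. At most a quarter of the values $y$ own more than $rL_2^t/2$ symbols. For any other $y$, at least $r/2$ tags $(y,i)$ own at most $L_2^t$ symbols. At most a quarter of the strings of such a $y$ are therefore contained in the sequence. ∎

### 4.2 Timed trees and patterns

It is convenient to work first in continuous time. A *timed tree* is a rooted tree whose nodes have rational *lengths* $w(v)\ge0$.

An *execution* gives each node a *closing time* $t(v)\ge b(v)+w(v)$. Here the *birth time* $b(v)$ is the closing time of the parent, or 0 for the root. We use the following terms.

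- The *life* of $v$ is $I(v)=(b(v),t(v)]$. The life of a path is the union of the lives of its nodes.
- The *area* of a set of nodes is the sum of the measures $|I(v)|$ of their lives.
- The *duration* is the last closing time.
- The *load* is the largest number of lives of nodes that contain a common instant.
- The *span* of a subtree is the union of the lives of its nodes. It is an interval.

If the load is at most $B$, at most $B$ spans of disjoint subtrees contain a given instant.

A *pattern* is a timed tree in which some nodes carry one *port*. Each port has a positive *share*, and the shares sum to 1. A port is born when its node closes.

The composition $\mathcal P\circ\mathcal Q$ attaches, at each port of $\mathcal P$, a copy of $\mathcal Q$ as a child of the port's node. If the port has share $s$, all lengths and shares of the copy are multiplied by $s$. We call $s$ the *mass* of the copy.

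A *sweep* of a pattern is an execution that closes the nodes one by one and lets time pass in only one way: after closing a node with a port, it waits for the share of that port. Its *width* is the largest number of nodes that are born and not yet closed, counted initially and after each closing.

If $\mathcal P$ and $\mathcal Q$ have sweeps, so does $\mathcal P\circ\mathcal Q$: replace each wait by a scaled sweep of $\mathcal Q$. Its width is at most the sum of the two widths.

### 4.3 One layer

**Constants.** Fix an integer $K\ge1$. Put $G=2\cdot10^6K^3$, take $m$ from Lemma 1, and define
$$\phi=\frac1{600m},\quad K_1=\frac{2Km}{\phi},\quad H=\frac{24K^2K_1}{\phi},\quad q=8^{32H},\quad \eta=\frac{\phi}{72K^2K_12^q}.$$
Take an instance of Lemma 1 with $Y=H$. Note that $K_1\le H\le L$.

**The code.** We give each symbol of $\Sigma$ a codeword in $[q]^\ell$, where $\ell$ is a multiple of $32Hq$. Each letter appears $\ell/q$ times in each codeword, and no two codewords have a common subsequence of length $\ell/(32H)$.

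Such a code can be chosen greedily. There are at least $q^\ell/(\ell+1)^q$ balanced words, and each chosen word excludes at most $4^\ell q^{\ell-\ell/(32H)}=2^{-\ell}q^\ell$ words. Thus $\ell=O(\log|\Sigma|)$ suffices, and the search takes polynomial time.

**The pattern.** The layer $\mathcal X(\omega,B,\Pi)$ has three positive integer parameters, where $\omega\ge q+m$ is a multiple of $N$. Put
$$u=\frac1{2L},\qquad \zeta=\frac{L}{\omega|\Sigma|}\le1,\qquad R=\frac{4qB^2\Pi}{\eta}.$$
For each *class* $a\in[q]$, let
$$\tau_a=2^{a-1}\tau_1,\qquad g_a=\tau_1R^{a-q-1},$$
where $\tau_1$ is fixed by $(\ell/q)\sum_a\tau_a=u$. The ratio $\tau_a/g_a$ is a multiple of $2B$.

The root of the layer has length 0. Below it hang $q$ supply paths and $\omega$ checkers, and the checkers carry chains.

- The *supply path* of class $a$ has $L(\ell/q)\tau_a/g_a$ nodes of length 0. Each carries a port of class $a$ and share $g_a$.
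- Each string $\sigma_1\cdots\sigma_m$ of the list has $\omega/N$ *checkers*. A checker is a path of $m$ nodes. The first has length 0 and the others have length $Hu$. From its $j$-th node hang $|\Sigma|/m$ chains for the symbol $\sigma_j$.
- A *chain* for $\sigma$ is a path made of $\ell$ *sections*, one for each letter of the codeword of $\sigma$. The section for a letter $a$ has $\tau_a/g_a$ nodes of length $g_a$. Each carries a port of class $a$ and share $\zeta g_a$.

There are $\omega$ chains for each symbol, hence $L/\zeta$ chains in all. The ports of one chain have total share $\zeta u$, so chains carry half of the total share. The ports of class $a$ have total share $2L(\ell/q)\tau_a$, and these values sum to 1.

**Lemma 2.** *For a yes-instance, the layer has a sweep of width at most $3\omega$.*

*Proof.* Close the root and go through the $L$ positions of the supersequence. At a position holding $\sigma$, first close the checker nodes embedded at that position. This starts at most $\omega$ chains, all for $\sigma$.

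Then, for each letter $a$ of the codeword of $\sigma$, repeat the following $\tau_a/g_a$ times: close the next node of supply path $a$, and then close the current node of each started chain.

Every chain node lives through a wait of $g_a$, as required. Each position lasts at least $u$, so consecutive nodes of a checker close at least $Hu$ apart. The codewords are balanced, so the supply paths are used up exactly. The width is at most $q+2\omega$. ∎

For the converse we must handle several copies of the layer, since they may help one another. Consider $Q$ copies of mass 1, executed with arbitrary birth times for their roots. Suppose that each port $P$ comes with:

- a *span* $(b_P,e_P]$, where $b_P$ is its birth time;
- a measure $\nu_P$ on that span, called its *work*, whose total is the share of $P$;
- a set $O_P$ that is a union of at most $\Pi$ intervals of the form $(x,y]$.

Let $\nu=\sum_P\nu_P$. Work of $P$ is *stray* if it lies outside $O_P$, or inside $O_{P'}$ for another port $P'$.

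**Lemma 3.** *For a no-instance, the following conditions cannot all hold.*

1. *The $Q$ copies have total area at most $K\omega Q$.*
2. *No instant lies in more than $B$ lives of nodes, or in more than $B$ spans of ports. Moreover $\nu(E)\le K|E|$ for every measurable set $E$.*
3. *The total stray work is at most $\eta Q$.*
4. *There are a set $Z$ with $|Z|\le\eta Q$ and at least $Q/8$ copies, called good, in which every node $v$ satisfies $K\nu(I(v))\ge|I(v)\setminus Z|$.*

*Proof.* Assume that they hold. We extract from the execution a sequence of length at most $GL$ that contains more than half of the strings.

**Few short chains overlap.** Among the ports born in an interval $[x,y]$, all but at most $B$ have their whole span in it. Every share is at most $g_q\le u/B$. By condition 2,
$$\text{the ports born in }[x,y]\text{ have total share at most }K(y-x)+u. \tag{1}$$

Let $X$ be a uniformly random chain among all $QL/\zeta$ chains, and let $I(X)$ be its life. By condition 1,
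$$\mathbb E|I(X)|\le K/|\Sigma|\le 2Kmu=\phi K_1u .$$
Call a chain *short* if its life has measure at most $K_1u$. Then $X$ is short with probability at least $1-\phi$.

A short chain alive at time $t$ has all its ports born within $K_1u$ of $t$. By (1), there are at most $3KK_1/\zeta$ such chains. Hence, for any finite measure $\mu$ of total $|\mu|$,
$$\mathbb E\big[\mu(I(X))\,\mathbf 1_{X\text{ short}}\big]\le\frac{3KK_1|\mu|}{QL}. \tag{2}$$

**Marks.** Consider the cumulated work of all ports of class at most $a$. Place a *mark* with letter $a$ each time it first reaches a positive multiple of $\tau_a/(2K)$. Let $z$ be the sequence of all marks in order of time, with ties broken arbitrarily.

The ports of class at most $a$ have total share at most $4QL(\ell/q)\tau_a$. Therefore
$$|z|\le8KQL\ell. \tag{3}$$
By (2) and Markov's inequality, the probability that $X$ is short and its life holds more than $H\ell$ marks is at most $\phi$.

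**Obstructed blocks.** Split every section into *blocks* of $2B$ consecutive nodes. A block of class $a$ has length $2Bg_a$. It is *obstructed* if its life meets $O_P$ for some port $P$ of class larger than $a$. There are two cases.

In the first case, its life contains an endpoint of one of the intervals that form such a set $O_P$. Ports of class larger than $a$ have share at least $\zeta Rg_a$, so there are at most $2\Pi Q/(\zeta Rg_a)$ such endpoints. Each lies in the lives of at most $B$ blocks. Summed over all classes, these blocks have total length at most $4qB^2\Pi Q/(\zeta R)=\eta Q/\zeta$.

In the second case, its life lies entirely in such a set $O_P$. At least $B$ of its $2B$ ports have their span inside its life, so it accounts for at least $B\zeta g_a$ stray work. By condition 3, these blocks have total length at most $2\eta Q/\zeta$.

The expected obstructed length of $X$ is thus at most $3\eta/L$.

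**Most sections contain their own letter.** Let $\mu$ be Lebesgue measure on $Z$ plus $K$ times the stray work, so that $|\mu|\le2K\eta Q$. The *defect* of a section is its obstructed length plus the $\mu$-measure of its life. The defect of a chain is the sum of the defects of its sections.

Using (2) and $u\le2^q\ell\tau_1$, we get
$$\mathbb E\big[\text{defect}(X)\,\mathbf 1_{X\text{ short}}\big]\le\frac{9K^2K_1\eta}{L}\le\frac{\phi\ell\tau_1}{4}.$$

Call a chain *faithful* if it lies in a good copy, is short, has at most $H\ell$ marks in its life, and has defect at most $\ell\tau_1/4$. By the three estimates above, at most a fraction $3\phi=1/(200m)$ of all chains lie in good copies without being faithful.

In a faithful chain, at least $\ell/2$ sections have defect at most $\tau_1/2$. Take such a section, of class $a$, and let $E$ be the union of the lives of its unobstructed blocks. Condition 4 gives $K\nu(E)\ge|E|-|E\cap Z|$. All work in $E$ that belongs to classes larger than $a$ is stray. The work of classes at most $a$ in $E$ is therefore at least
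$$\frac{\tau_a-\text{defect}}{K}\ge\frac{\tau_a}{2K}.$$
So the life of this section contains a mark with letter $a$.

Define an *occurrence* of $\sigma$ to be an interval of at most $H\ell$ positions of $z$ that has a common subsequence of length $\ell/2$ with the codeword of $\sigma$. We have shown that the marks in the life of a faithful chain for $\sigma$ form an occurrence of $\sigma$.

**Decoding.** For each $\sigma$, select disjoint occurrences from left to right, always taking one that ends first. Every occurrence of $\sigma$ then contains the last position of a selected one.

Fewer than $8H$ selected occurrences, over all symbols, start in any $H\ell$ consecutive positions. To see this, fix $\ell/2$ matched positions for each of them. Two of these sets are disjoint if their symbols agree, and they share fewer than $\ell/(32H)$ positions otherwise. So $8H$ of them would cover at least $4H\ell-H\ell$ positions inside a range of $2H\ell$ positions, which is impossible.

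By (3), the number of selected occurrences is at most
$$8|z|/\ell+8H\le72KQL .$$
For each of them, write its symbol at the time of its last mark. We call these the *decoded symbols*. The life of every faithful chain contains a decoded copy of its symbol.

**Choosing a copy.** Call a checker *faithful* if its life has measure at most $100K$ and, at each of its nodes, at least half of the chains are faithful. By condition 1, at most $1/100$ of all checkers fail the first requirement. At most a fraction $2m\cdot3\phi=1/100$ of all checkers lie in good copies and fail the second.

Hence in at least $Q/8-Q/25\ge Q/12$ copies, more than half of the checkers are faithful. Give each such copy the *window* $(b,b+101K]$, where $b$ is the closing time of its root.

The window contains the lives of the faithful chains of the faithful checkers. The ports of these chains have total share at least $1/8$. By (1), an instant lies in at most $8(202K^2+1)\le1624K^2$ windows. Some window therefore holds at most
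$$\frac{1624K^2\cdot72KQL}{Q/12}\le GL$$
decoded symbols.

Take a faithful checker of that copy, and one faithful chain at each of its nodes. Consecutive nodes close at least $Hu\ge K_1u$ apart, so the lives of these chains are disjoint and in the right order. The decoded symbols of the window thus contain the checker's string. This holds for more than half of the strings, a contradiction. ∎

### 4.4 Nesting the layers

**Lemma 4.** *For each integer $c\ge1$, there are $G$, $Y$ and a polynomial-time map from instances of Lemma 1 to pairs $(\mathcal T,M_0)$, where $\mathcal T$ is a timed tree and $M_0$ an integer, with the following properties.*

- *For a yes-instance, the nodes of $\mathcal T$ can be closed one by one with duration 1 and width at most $7M_0$.*
- *For a no-instance, no execution of $\mathcal T$ has duration at most $c$ and load at most $cM_0$.*

*The map also provides a polynomially bounded common denominator for all lengths and for the closing times in the first case.*

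*Proof.* Apply Section 4.3 with $K=32c^2$, and define the constants
$$\theta=\frac\eta4,\qquad D=\frac{16c^2}{\eta},\qquad k=\frac{4c^3D}{\theta\eta}.$$
Let $\omega$ be the least multiple of $N$ that is at least $q+m+1/\theta$. Put $M_0=kD^k\omega$ and $B=cM_0$.

**The tree.** We write $|\mathcal P|$ for the number of nodes of a pattern, and we use two auxiliary constructions.

- The *star* $\mathcal S(W)$ is a root with $W$ paths of $B$ nodes each. All lengths are 0, and every path node carries a port of share $1/(WB)$. It has a sweep of width $W$.
- To *equalize* a pattern $\mathcal P$, take the least common denominator $\pi$ of its shares that satisfies $\pi\ge64B|\mathcal P|$. Replace each port of share $s$ by a path of $s\pi$ nodes of length 0, each with a port of share $1/\pi$. The result is written $\mathrm{Eq}(\mathcal P)$. This adds at most 1 to the width of a sweep.

Let $\Gamma_0=\mathcal S(k\omega)$. For $i=1,\dots,k$, let
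$$\mathcal X_i=\mathcal X\big(D^{i-1}\omega,\,B,\,|\Gamma_{i-1}|\big),\qquad \mathcal B_i=\mathrm{Eq}(\mathcal X_i\circ\Gamma_{i-1}),$$
$$\Gamma_i=\mathcal S(D^i\omega)\circ\underbrace{\mathcal B_i\circ\dots\circ\mathcal B_i}_{D\text{ stages}} .$$
The tree $\mathcal T$ is obtained by attaching a *terminal* at each port of $\Gamma_k$. At a port of share $s$, the terminal is a node of length 0 with $M_0$ leaves of length $s$.

Since $q$, $D$ and $k$ are constants, all sizes and denominators are polynomial.

**Yes-instances.** By Lemma 2 and induction, $\Gamma_i$ has a sweep of width at most $(k+5i)D^i\omega$. For $i=k$ this is $6M_0$. Executing each terminal during the wait for its port adds $M_0$ to the width. All closing times are sums of shares.

**Work and cores.** Now suppose that $\mathcal T$ has an execution of duration at most $c$ and load at most $B$. We establish the four conditions of Lemma 3 for some family of layers. The total area of the execution is at most
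$$cB=c^2kD^k\omega. \tag{4}$$

Give each terminal leaf of length $s$ an amount $s/M_0$ of *work*, spread uniformly over its life. The work below a port then equals its share. At any time, the total work has density at most $B/M_0=c$.

Consider a copy of $\mathcal S(W)$ and a number $\vartheta\ge1/W$. Its *$\vartheta$-core* is the interval $(t_0,t_1]$, where $t_0$ is the closing time of its root and $t_1$ is the first time at which at most $\vartheta W$ of its paths are unfinished. Cores have two properties.

- **(a)** The measure of the core is at most the area of the star divided by $\vartheta W$.
- **(b)** At most a fraction $2\vartheta$ of the work below the star lies outside the core.

For (b), such work lies below a port born after $t_1$, or below one of at most $B$ earlier ports whose subtree is unfinished at $t_1$. These two kinds of ports account for fractions at most $\vartheta$ and $1/W$.

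**Finding a scale with little overlap.** A copy of $\Gamma_i$ in $\mathcal T$ has an *address* $(j_{i+1},\dots,j_k)$, where $j_r$ is the stage of the enclosing copy of $\Gamma_r$ in which it lies. For $\mathbf j\in[D]^k$, let $\mathcal F_i(\mathbf j)$ be the set of copies of $\Gamma_i$ whose address agrees with $\mathbf j$. Their masses sum to 1.

For $F\in\mathcal F_i(\mathbf j)$, let $O(F,\mathbf j)$ be the union of the $\theta$-cores of the stars of $\mathcal F_0(\mathbf j)$ contained in $F$. For $i\ge1$, define the *overlap*
$$e(F,\mathbf j)=\sum_{F'\in\mathcal F_{i-1}(\mathbf j),\ F'\subset F}|O(F',\mathbf j)|\ -\ |O(F,\mathbf j)|\ \ge0 .$$
The sum of the overlaps over all $i$ and all $F\in\mathcal F_i(\mathbf j)$ telescopes. It is at most the sum of the measures of the cores in $\mathcal F_0(\mathbf j)$. By (a) and (4), the average of that sum over $\mathbf j$ is at most $c^2/\theta$.

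Let $A(F)$ be the total area of the top star of $F$ and of the copies of $\mathcal X_i$ in $F$. A given copy of $\Gamma_i$ belongs to $\mathcal F_i(\mathbf j)$ with probability $D^{i-k}$. For uniform $i\in[k]$ and uniform $\mathbf j$, bound (4) and the previous estimate give
$$\mathbb E\sum_{F\in\mathcal F_i(\mathbf j)}\left(\frac{A(F)}{D^i\omega}+\theta k\,e(F,\mathbf j)\right)\le2c^2 .$$

The set $\mathcal F_i(\mathbf j)$ does not depend on $j_i$. We can therefore fix $i$, all coordinates other than $j_i$, and one copy $F$, so that the average of the summand over $j_i$ is at most $2c^2$ times the mass of $F$. Rescale time and work so that this mass is 1. Then
$$A(F)\le2c^2D^i\omega,\qquad e(F,\mathbf j)\le\frac{2c^2D}{\theta k}=\frac\eta{2c}\quad\text{for every }j_i. \tag{5}$$
From now on, $\nu$ denotes only the work below $F$.

Take a stage $j_i$ of $F$. Each port $P$ of its copies of $\mathcal X_i$ carries a copy $F'$ of $\Gamma_{i-1}$. Put $O_P=O(F',\mathbf j)$, which is a union of at most $|\Gamma_{i-1}|$ intervals. Give $P$ the span and the work of the subtree attached to it.

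By (b), at most $2\theta$ of the work lies outside the set of its own port. The instants covered by two sets $O_P$ have measure at most $e(F,\mathbf j)$. By (5), the stray work in every stage is at most
$$2\theta+c\cdot\frac\eta{2c}=\eta .$$

**Finding a stage with little idle time.** Let $U_0$ be the $\frac14$-core of the top star of $F$. By (a), (b) and (5), we have $|U_0|\le8c^2$ and $\nu(U_0)\ge1/2$.

For $j=1,\dots,D$, cut the intervals of $U_{j-1}$ at all birth and closing times of the nodes in the copies of $\mathcal X_i$ of stage $j$. Let $U_j$ consist of the pieces $J$ that satisfy $K\nu(J)\ge|J|$. Over all stages, the discarded pieces hold at most $|U_0|/K\le1/4$ work. Hence $\nu(U_j)\ge1/4$ for all $j$.

At most $8c^2/\eta=D/2$ stages have $|U_{j-1}\setminus U_j|>\eta$. By (5), there are at most $D/16$ stages in which the copies of $\mathcal X_i$ have total area larger than $KD^{i-1}\omega$. Choose a stage $j$ of neither kind, and put $Z=U_{j-1}\setminus U_j$.

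Let $Q$ be the number of copies of $\mathcal X_i$ in this stage. Because of equalization, they all have mass $1/Q$. Also $Q\ge D^i\omega B\ge32B$. Call a copy *good* if the span of the whole subtree at its root lies in $U_{j-1}$.

The number of copies grows by a factor at least $64B|\mathcal X_i|$ per stage. The copies of $\mathcal X_i$ in earlier stages thus have at most $Q/(32B)$ nodes, and the intervals of $U_{j-1}$ have at most $2+Q/(16B)$ distinct endpoints.

If a copy has work in $U_{j-1}$ and is not good, its span contains one of these endpoints. There are at most $2B+Q/16\le Q/8$ such copies. Since $\nu(U_{j-1})\ge1/4$, at least $Q/8$ copies are good.

The life of a node $v$ of a good copy is a union of pieces of $U_{j-1}$. Therefore
$$K\nu(I(v))\ge|I(v)\cap U_j|=|I(v)\setminus Z| .$$

After multiplying time and work by $Q$, stage $j$ satisfies all four conditions of Lemma 3. The instance is therefore not a no-instance. ∎

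### 4.5 Back to unit tasks

*Proof of Theorem 1.* Apply Lemma 4 with $c=\lceil16\max\{\alpha,\beta\}\rceil$, and put $p=M=16M_0$. Let $T_0$ be a polynomially bounded multiple of the common denominator, with $T_0\ge\max\{|\mathcal T|,p^{1/\delta}\}$.

Replace each node $v$ of $\mathcal T$ by a path of $T_0w(v)+1$ unit tasks. Add a new root with $M-1$ children: the old root, the first task of a new path of $2T_0+1$ tasks, and $M-3$ leaves. Put $C=2T_0+2$. Then $C\le h$, $M\le M_{seq}$ and $p\le n^\delta$.

**Yes-instances.** The first step executes the new root. The second executes the $M-3$ leaves and the first task of the new path. Both use memory $M$.

Then follow the execution of Lemma 4. For each time interval of measure $1/T_0$, use one step to advance every started path that has more than one task left. For each closing, use one step to execute the last task of the corresponding path. This takes at most $2T_0$ steps and memory $14M_0$. The new path advances in parallel, using one more processor and two more files. The makespan is $C$ and the peak memory is $M$.

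**No-instances.** Suppose a schedule has makespan at most $\alpha C\le4\alpha T_0$ and memory at most $\beta M$. Count time from the end of its first step, in units of $T_0$ steps. Close each node of $\mathcal T$ when the last task of its path ends. This is an execution of duration at most $c$ and load at most $cM_0$, contradicting Lemma 4. ∎

## 5 Algorithms for few processors

The reduction uses polynomially many processors, and we now show that the problem is easier with few. The set of live tasks determines the state of a schedule. A breadth-first search over these sets therefore finds the optimal makespan under a memory limit $M$ in time $n^{O(M)}$. We call this *exhaustive search*. It remains to deal with large $M$.

The *level* of a task is $\lfloor\log_2\rfloor$ of its size. There are at most $\lambda=1+\log_2n$ levels.

### 5.1 An approximation scheme with an exact memory limit

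**Theorem 2.** *In the pebble game model, let $0<\epsilon\le1$ and $M\ge M_{seq}$. Let $C^*$ be the optimal makespan on $p$ processors with memory $M$. A schedule of peak memory at most $M$ and makespan at most $(1+\epsilon)C^*$ can be computed in time $n^{O(p\Delta\log^2n/\epsilon^3)}$.*

*Proof.* We prove the ratio $1+7\epsilon$ for $\epsilon\le1/3$; the theorem follows by rescaling $\epsilon$.

Call a task *large* if its size exceeds $\epsilon^2n/p$. At most $p/\epsilon^2$ large tasks are live together. A *packet* is a maximal subtree without large tasks. It has *type* $j$ if its size lies in $[s_j,s_{j+1})$, where $s_j=(1+\epsilon)^j$. There are $J=O(\lambda/\epsilon)$ types.

**Relaxation.** A relaxed state consists of the live large tasks and an integer *backlog* $b_j$ for each type. It must satisfy
$$\sum_jb_j/s_{j+1}\le M .$$
A relaxed step executes some live large tasks and subtracts an integer $x_j\le b_j$ from each backlog. The number of executed tasks plus $\sum_j x_j$ is at most $p$. The step then adds the sizes of the newly released packets to their backlogs.

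Every schedule with memory $M$ gives a relaxed schedule, because each released and unfinished packet has a live task. Breadth-first search thus finds a relaxed schedule of makespan at most $C^*$, in time $n^{O(p/\epsilon^2+J)}$.

**Simulation.** Execute the large tasks as in the relaxed schedule, and offer $x_j$ processors to type $j$. A type that is offered $x$ processors executes $x$ of its live tasks, or all of them if it has fewer. It takes first the tasks that are not packet roots, by increasing size, and then packet roots.

In addition, type $j$ earns a credit of $2\epsilon s$ whenever one of its packets, of size $s$, is released. After each relaxed step, as long as a type has credit at least $p$, deduct $p$ and insert a step that offers it all processors. At most $2\epsilon n/p$ steps are inserted.

When the relaxed schedule ends, finish with the same priorities inside each type, leaving no processor idle while a live task is available.

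**Memory.** Fix a type and a level, and count the live tasks that are not packet roots. This count can grow only in a step that executes a packet root or a higher-level task of that type. Such a step executes all the counted tasks. The count therefore never exceeds $p\Delta$.

To bound the number of live packet roots, let $r_j$ be the number of unexecuted tasks in the released packets of type $j$. Consider
$$y_j=r_j-(1-2\epsilon)b_j-\text{credit}_j .$$
A release leaves $y_j$ unchanged, and an offer that is fully used does not increase it. After an offer that is not fully used, fewer than $p$ packets of type $j$ are unfinished, so $y_j\le r_j\le2ps_j$. Thus $y_j\le2ps_j$ at all times.

Once the inserted steps are done, the credit is below $p$, and so
$$r_j\le(1-2\epsilon)b_j+3ps_j. \tag{6}$$
At that moment the number of live packet roots is at most
$$\sum_jr_j/s_j\le(1-\epsilon)M+3pJ .$$
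At most $p\Delta$ further roots appear before the next such moment. The peak memory is therefore at most $(1-\epsilon)M+E$, where
$$E=p/\epsilon^2+3pJ+p\Delta\lambda J+2p\Delta .$$

**Makespan.** When the relaxed schedule ends, all backlogs are 0. By (6), at most $3p\sum_js_j\le4\epsilon n$ tasks remain, in subtrees of size at most $\epsilon^2n/p$. Each remaining step executes either $p$ tasks or all live tasks, so at most $5\epsilon n/p$ steps follow. The makespan is at most
$$C^*+7\epsilon n/p\le(1+7\epsilon)C^* .$$

**Complexity.** If $M\ge E/\epsilon$, this schedule fits in memory $M$. Otherwise $M=O(p\Delta\lambda^2/\epsilon^3)$, and we use exhaustive search. ∎

### 5.2 Trees of arbitrary degree

**Theorem 3.** *In the pebble game model, for $0<\epsilon\le1$, one can compute in polynomial time a schedule on $p$ processors with makespan at most $(1+\epsilon)n/p+h$ and peak memory at most $M_{seq}+O(p^2\log^2n/\epsilon)$.*

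*Proof.* We first recall, following [18], that some depth-first traversal has peak memory $M_{seq}$. Suppose that the subtrees of a task need memories $M_1\ge\dots\ge M_r$. When the earliest of the first $j$ subtrees reaches its requirement, each of the other $j-1$ still has a live task. Any schedule thus needs at least $\max\{r+1,\ \max_j(M_j+j-1)\}$. Processing the subtrees one after another in the order $r,\dots,1$ attains this value. We order the children of each task in this way.

Put $d=\lceil p/\epsilon\rceil$, and call a task *wide* if it has more than $d$ children. Relative to a number $s$, a task is *major* if it is wide and has size larger than $s/2$. The algorithm uses two procedures.

> **Drain**$(F,\mathit{queue},s)$. Repeat:
> 1. While $F$ has fewer than $p$ non-major tasks and the queue is not empty, move the first task of the queue to $F$.
> 2. If $F$ has fewer than $p$ non-major tasks, return $F$.
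> 3. Select the $p$ smallest non-major tasks of $F$. If one of them, $v$, is wide, replace it by **Open**$(v)$. Otherwise execute all $p$ in one step and replace them by their children.

> **Open**$(v)$. Let $s$ be the size of $v$, and set $F=\{v\}$. While $F$ contains a major task $v'$:
> 1. Execute $v'$ alone and remove it from $F$.
> 2. Set $F'=$ **Drain**$(\emptyset,\text{children of }v',s)$.
> 3. Set $F=$ **Drain**$(F\cup F',\emptyset,s)$.
>
> Return $F$.

The main loop starts with $F=\{\text{root}\}$ and runs until $F$ is empty. It first replaces $F$ by **Drain**$(F,\emptyset,2n)$. If $F$ then contains a wide task $v$, it replaces $v$ by **Open**$(v)$. Otherwise it executes all of $F$ and replaces $F$ by the children.

The tasks handled by one call have disjoint subtrees of total size at most $s$, so at most one of them is major at a time. **Open** returns fewer than $p$ tasks. Every pass through step 3 of **Drain** executes a task, so the running time is polynomial.

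**Makespan.** We count steps as in Graham's argument [11]. A step executes one wide task, or $p$ tasks, or all live tasks. There are at most $\epsilon n/p$, $n/p$ and $h$ steps of these three kinds.

**Memory.** A call of **Drain** starts with at most $2pd$ tasks in $F$. Fix a level and count the non-major tasks of $F$ at that level. This count grows only in step 1, or in step 3 when a task of higher level is selected. In both cases it was below $p$ beforehand, and it grows by at most $pd$. Hence $|F|\le2pd\lambda+1$.

A nested call of **Open** is made on a non-major task, which halves $s$. So at most $\lambda$ calls of **Open** are active. The sets $F$ of all active calls, together with the children of the non-wide tasks being executed, account for $O(pd\lambda^2)$ files.

It remains to count the queues and the children of a wide task being executed. These are children of tasks $v_1,\dots,v_r$, where each $v_{i+1}$ lies in the subtree of a child of $v_i$ that has already left its queue. All of them are in memory when the optimal depth-first traversal executes $v_r$. They therefore number at most $M_{seq}$. ∎

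**Corollary 2.** *For $0<\epsilon\le1$, the pebble game model has a $(2+\epsilon,1+\epsilon)$-approximation that runs in time $n^{O(p^2\log^2n/\epsilon^2)}$.*

*Proof.* If the additive term of Theorem 3 is at most $\epsilon M$, use that theorem. Otherwise use exhaustive search. ∎

## 6 Conclusion

We have shown that no constant amount of extra time and memory makes the parallel pebble game on trees tractable, unless P = NP, when the number of processors is part of the input. Weights play no role in this difficulty, and it persists when one schedule is optimal for both objectives.

With polylogarithmically many processors, constant ratios are achievable in quasi-polynomial time. Theorem 1 therefore cannot be extended to that range unless NP has quasi-polynomial algorithms.

The constants of the reduction are very large, so the hardness result is a worst-case statement and does not conflict with the good behavior of heuristics on assembly trees [9]. We leave open whether Theorem 2 and Corollary 2 can be achieved in polynomial time for fixed $p$.
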